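# Tight Finite Time Bounds for Simulated Annealing with Monotone Cooling on the (1,2)-Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

Nolte and Schrader showed that Simulated Annealing with 2-opt moves and logarithmic cooling is likely to be in an optimal tour of an $n$-city travelling salesman problem with distances 1 and 2 after $\exp(O(n^2\log n))$ steps. We prove that this is optimal in the worst case, up to the constant in the exponent. The lower bound holds for a uniformly random initial tour and every non-increasing sequence of temperatures fixed in advance, even one tailored to the instance. Under the same assumptions, $(n!)^{1-\epsilon}$ steps can be necessary merely to visit a tour within a factor $1+\Omega_\epsilon(1)$ of the optimum. On the other hand, one constant temperature visits an optimal tour exponentially faster than enumeration on every instance with distances 1 and 2.

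## 1 Introduction

Simulated Annealing, proposed by KIRKPATRICK ET AL. [10], is a local search that accepts deteriorations with a probability which is reduced over time. We ask how long it takes on the travelling salesman problem when the cooling is chosen as well as possible.

An instance consists of $n$ cities with symmetric distances 1 (*short* edges) and 2 (*long* edges). Let $\Omega$ be the set of all $(n-1)!/2$ tours, $c(H)$ the length of a tour, and $\xi(H)=c(H)-\min c$ its *excess*. We put $\Omega_g=\{H:\xi(H)<g\}$, so that $\Omega_1$ is the set of optimal tours.

Write $x^+$ for the successor of $x$ in an orientation of the tour. A *2-opt move* replaces two disjoint edges $xx^+,yy^+$ by $xy,x^+y^+$. At inverse temperature $\beta=1/T$, a move from $H$ to $H'$ is made with probability

$$P_\beta(H,H')=\frac{1}{n(n-1)}\min\{1,e^{-\beta(c(H')-c(H))}\}.$$

With the remaining probability, which exceeds $1/2$, the tour is kept. The stationary distribution is $\pi_\beta(H)\propto e^{-\beta\xi(H)}$. A move that increases the length is called *uphill*.

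A *cooling schedule* is a deterministic sequence $0\le\beta_1\le\beta_2\le\dots<\infty$. It may depend on the instance and on the intended running time. The tour $X_0$ is uniformly distributed, and $X_t$ arises from $X_{t-1}$ by one step of $P_{\beta_t}$.

HAJEK [6] characterized the schedules that converge to the optimum. CATONI [2] found the best possible exponent of the failure probability for a fixed instance as $t\to\infty$. Bounds for finite $t$ were given by MITRA ET AL. [14] and improved by NOLTE and SCHRADER [16]. For our problem, the latter showed that a logarithmic schedule reaches failure probability $\eta$ after

$$(|\Omega|/\eta)^{O(n)} \tag{1}$$

steps. They observed that enumerating all tours would be quicker, and suggested that a finer analysis might give a better bound. This leaves two questions. Can a better analysis, or a better schedule, improve (1)? And does Simulated Annealing beat enumeration if we remember the best tour seen?

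Superpolynomial lower bounds are known for matchings (SASAKI and HAJEK [20]), cliques (JERRUM [9]), colourings (NOLTE and SCHRADER [17]) and independent sets (CHEN ET AL. [3]). Some of them allow non-monotone temperatures, but none exceeds the size of the configuration space, as (1) does. For the travelling salesman problem, PAPADIMITRIOU and STEIGLITZ [18] constructed instances with very many second-best tours that defeat local improvement. MANTHEY and VAN RHIJN [12] took steps towards a lower bound for logarithmic cooling on random instances, with the chain kept close to equilibrium. Slow mixing at each fixed temperature would not settle the matter, since cooling can outperform every fixed temperature (WEGENER [21], MEER [13]).

We answer both questions for the schedules defined above. With the best schedule, the worst-case time needed to be in $\Omega_g$ with probability $1-\eta$ is

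$$(|\Omega|/\eta)^{\Theta(n/g)}$$

for all $\eta\le1/2$ and all $g$ up to a small constant times $n$. In particular, (1) cannot be improved. The worst-case time needed to visit $\Omega_1$ lies between $|\Omega|^{1-o(1)}$ and $e^{-\Omega(n)}|\Omega|$.

## 2 Convergence Bounds

Our main result is the following.

**Theorem 1** *For every $\epsilon\in(0,1)$ there is $\kappa>0$ with the following property. For all sufficiently large $n$ and all integers $1\le g\le\kappa n$ there is an $n$-city instance with distances 1 and 2 on which every cooling schedule, started from a uniformly random tour, satisfies*

*(i) $P(X_t\in\Omega_g)\le e^{-\kappa n}$ for every $t\le\exp(\kappa n^2\ln n/g)$;*

*(ii) $P\big(X_t\in\Omega_g\text{ for some }t\le(n!)^{1-\epsilon}\big)\le e^{-\kappa n}$.*

The instance has two valleys separated by a barrier of height $\Omega(n)$. One contains $\Omega_g$ and is tiny. The other is only $O(g)$ higher and is huge. We show that the process can concentrate on a small set only if its excess is large while the temperature is being lowered. We also show that outside a certain small set the excess drops quickly. These two facts sustain each other until $\beta$ is of order $n\ln n/g$, and by then the barrier is too high to cross.

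The first fact is a variant of JARZYNSKI's identity [8], which also underlies NEAL's annealed importance sampling [15]. The identity itself gives too weak a bound after a sudden drop in temperature. We therefore use a reference temperature that lags behind the true one:

$$z_0=1,\qquad z_t=\min\{e^{\beta_t/2},\,z_{t-1}+1/n\},\qquad b_t=2\ln z_t .$$

Then $b_t\le\beta_t$ and $0\le b_t-b_{t-1}\le2/n$. The *work* is the non-decreasing process

$$W_t=\sum_{s=1}^t(b_s-b_{s-1})\,\xi(X_{s-1}).$$

The next two lemmas hold for all instances.

**Lemma 2** *For all $Y\subseteq\Omega$, $t$ and $w$ we have $P(X_t\in Y,\ W_t\le w)\le e^{n+w}|Y|/|\Omega|$.*

*Proof:* Let $b\le\beta$. Then $P_\beta(x,y)\le P_b(x,y)$ for $x\ne y$. Since lengths are integers, $P_\beta(y,y)\le P_b(y,y)+e^{-b}$. Stationarity of $\pi_b$ gives

$$\sum_xe^{-b\xi(x)}P_\beta(x,y)\le(1+e^{-b})\,e^{-b\xi(y)},$$

and the factor $1+e^{-b}$ can be omitted if $b=\beta$. By induction,

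$$E\big[e^{-W_t};X_t=y\big]\le\frac{e^{-b_t\xi(y)}}{|\Omega|}\prod_{s\le t:\ b_s<\beta_s}(1+z_s^{-2}).$$

If $b_s<\beta_s$, then $z_s=z_{s-1}+1/n$, and so $z_s^{-2}\le n\int_{z_{s-1}}^{z_s}z^{-2}dz$. Hence the product is at most $e^n$. Summing over $y\in Y$ proves the claim. $\square$

The second lemma is a finite version of a familiar estimate (compare [2, 6]).

**Lemma 3** *Suppose that $X_s=x$ and that $\beta_t\ge\beta$ for all $t>s$. For $\Delta>0$, the probability of reaching length at least $c(x)+\Delta$ within the next $N$ steps is at most $N|\Omega|e^{-\beta\Delta}$.*

*Proof:* Put $L=c(x)+\Delta$. Let $u_t(y)$ be the probability that $X_t=y$ and $c(X_r)<L$ for $s\le r<t$. We claim that

$$u_t(y)\le e^{-\beta\Delta}e^{\beta_t(L-c(y))},$$

where $\beta_s$ is read as $\beta$. This holds for $t=s$. Only tours with $c(y)<L$ contribute to $u_{t+1}$, and for these the bound remains valid when $\beta_t$ is replaced by $\beta_{t+1}$. Stationarity of $\pi_{\beta_{t+1}}$ completes the induction. For $c(y)\ge L$ we get $u_t(y)\le e^{-\beta\Delta}$, and we sum over $y$ and $t$. $\square$

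**The instance.** The constants are chosen in the following order. The numbers $\delta$ and $R$ are absolute and are specified below. The integer $M$ satisfies

$$M\ge\max\{4R/\delta,\ (R+129)/\epsilon\}.$$

Then $\kappa$ is small in terms of $M$, and finally $n$ is large. Put $m=\lfloor n/(2M+127)\rfloor$.

There is $\delta\in(0,1)$ such that for all large $m$ some 8-regular graph $\Gamma$ on $\mathbb Z_m$ satisfies

$$|\partial S|\ge5|S|\ \text{ if }|S|\le\delta m,\qquad|\partial S|\ge\delta\min\{|S|,m-|S|\}\ \text{ for all }S. \tag{2}$$

Here $\partial S$ is the set of vertices outside $S$ with a neighbour in $S$. Indeed, a random 8-regular graph has both properties with probability tending to 1, by [7, Theorem 4.16] and [1].

We now list the short edges. The first part uses forbidden subtours in the manner of classical reductions [4, 19]. For each vertex $v$ of $\Gamma$ we build a *switch*.

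- Take a cycle $C_v$ with consecutive edges $e_1,\dots,e_{70}$ and a separate edge $\sigma_v\sigma'_v$, the *socket*.
- Name the eight odd edges $e_3,e_7,\dots,e_{31}$ by $p_{vu}$, one for each neighbour $u$ of $v$. Name the nine even edges $e_{36},e_{40},\dots,e_{68}$ by $q_{uv}$, one for each neighbour $u$, and $r_v$. These 17 edges are the *ports*.
- To *couple* edges $xy$ and $x'y'$ means to add one new city adjacent to $x,x'$ and one adjacent to $y,y'$, which creates a hexagon. Couple $p_{vu}\in C_v$ with $q_{vu}\in C_u$, and $r_v$ with the socket.
- Attach a new leaf to each of the 36 cities of $C_v$ that lie on no port.

The edges added in the last two items are *spokes*. Every city of a cycle $C_v$ or of a socket has exactly one spoke. The switches use $126m$ cities. Put

$$D_0=2g+2M+4,\qquad J=\lceil2D_0/\delta\rceil .$$

We *mark* $J$ switches and make the odd edges of their cycles long. For small $\kappa$ we have $3MJ\le\delta m$.

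The second part, the *ladder*, is modelled on the graph of SASAKI and HAJEK [20]. It consists of classes $A_1,B_1,\dots,A_M,B_M$ of $m$ cities each and a class $A_{M+1}$ of the remaining cities, so that $m\le|A_{M+1}|\le2m$. It has two kinds of short edges.

- The *dense* edges are all edges between $A_i$ and $B_i$ for $i\le M$, and all edges inside $A_{M+1}$.
- The *links* come in layers. For $1\le i\le M$, layer $i$ is a cycle of length $2m$ alternating between $B_i$ and $A_{i+1}$. Writing $A_1=\{\alpha_v:v\in\mathbb Z_m\}$, layer 0 consists of the edges $\sigma_v\alpha_v$ and $\sigma'_v\alpha_{v+1}$.

All other edges are long. The short edges that are not dense form a graph of maximum degree 3.

For a tour $H$ let $F$ be the spanning subgraph of its short edges. Because of the leaves, $F$ is a union of at least $18m$ disjoint paths, some of which may be single cities. A city of degree $d$ in $F$ carries $2-d$ *holes*, so every path carries exactly two. Let $h(X)$ be the number of holes in a set $X$, let $h$ be the number in the whole ladder, and let $s_i$ be the number of links of layer $i$ in $F$. Counting the dense edges between $A_i$ and $B_i$ from both sides gives

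$$h(A_i)+s_{i-1}=h(B_i)+s_i\qquad(1\le i\le M). \tag{3}$$

The *defect* $D=2(c(H)-n)-36m$ is the number of holes minus the number of leaves. Equivalently, it is the number of missing spokes plus the number of holes on the cycles $C_v$, on the sockets and in the ladder.

A switch $v$ is *complete* if the 70 spokes of $C_v$ lie in $F$. A complete switch is *on* if all odd edges of $C_v$ lie in $F$, and *off* if all even edges do. A switch that is neither on nor off is *broken* and contributes at least 1 to $D$. A socket is *defective* if it has a hole or a missing spoke. Let $Z$ be the set of switches that are off.

Finally, let $\mathcal B$ be the set of tours with at least $Rm$ links. We call a tour *trapped* if it is not in $\mathcal B$ and has $\xi\le\delta m/100$.

**Lemma 4**

*(a) Every tour satisfies $2\xi\le D\le2\xi+2M+4$.*

*(b) Every tour satisfies $D\ge\delta\min\{|Z|,m-|Z|\}$ and $s_0\ge2(|Z|-D)$. Outside $\mathcal B$ we have $s_0\le\delta m/4+h$.*

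*(c) Every tour in $\Omega_g$ has $|Z|\ge3m/4$ and at least $n-129m$ links.*

*(d) Every sequence of moves from a trapped tour $x$ to $\Omega_g$ reaches length at least $c(x)+\delta m/8$.*

*(e) The fraction of tours with at least $r$ links is at most $e^{3n}n^{-r}$.*

*Proof:* (a) Take all spokes, all even edges of the cycles $C_v$, all links, and a path through the unused cities of $A_{M+1}$. This graph has maximum degree 2 and one cycle for each of the $M+1$ layers. Delete one link from each of these cycles and extend to a tour. Its defect is at most $2M+4$. Hence the optimal defect lies between 0 and $2M+4$.

(b) If $v$ is on and a neighbour $u$ is off, then $F$ contains the hexagon through $p_{vu}$, which is impossible. So all switches in $\partial Z$ are broken, and (2) gives the first inequality.

If $v$ is off and its socket is not defective, then $\sigma_v\sigma'_v\notin F$, since this edge would close a hexagon. Both links of the socket are then in $F$. This gives the second inequality.

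By (3), $|s_i-s_0|\le h$ for all $i$. Outside $\mathcal B$ some layer has $s_i\le Rm/M\le\delta m/4$.

(c) Here $D<D_0$. A marked switch is off or broken, so $|Z|\ge J-D>D_0/\delta$. By (b), $m-|Z|<D_0/\delta\le m/4$. Moreover

$$s_i\ge2(|Z|-D)-D\ge2m-5D_0/\delta\ge2m-m/M .$$

So there are at least $2Mm-m\ge n-129m$ links.

(d) A trapped tour has $D\le\delta m/40$, hence $|Z|\le s_0/2+D\le m/4$. A move changes four edges and so changes $|Z|$ by at most 4. By (c), the sequence contains a tour with $m/3\le|Z|\le2m/3$. This tour has $D\ge\delta m/3$ and $\xi\ge\delta m/7$.

(e) There are fewer than $n$ links, hence at most $2^n$ sets of $r$ links. Each set lies in a fraction at most $2^r(n-r-1)!/(n-1)!\le(2e/(n-1))^r$ of all tours. $\square$

**Shortening a tour without going uphill.** We use two operations on $F$. Let $x$ carry a hole and let $xy\notin F$ be short. A *join* adds $xy$. A *slide* adds $xy$ and deletes an edge $yz\in F$, which moves the hole from $x$ to $z$. Either operation is allowed only if the result is again a union of disjoint paths. We call $F$ *$\Lambda$-reducible* if a join is possible after at most $\Lambda$ slides.

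**Lemma 5** *If $F$ is $\Lambda$-reducible, then at most $2\Lambda+2$ moves, none of them uphill, lead from $H$ to a shorter tour.*

*Proof:* We realize each operation by at most two moves. If a move happens to create an additional short edge, the tour has become shorter and we stop.

Orient the tour so that $xx^+$ is long. For a join let $yz$ be a long tour edge at $y$, with $z=y^+$ if possible. If $z=y^+$, the move on $xx^+,yy^+$ performs the operation and is not uphill. If $x$ and $y$ lie on the same path of $F$, then $z=y^+$, since otherwise the operation would create a cycle. In the remaining case we first reverse the path containing $y$, by the move on the two long edges at its ends. $\square$

**Lemma 6** *There are an absolute constant $\Lambda_1$ and a constant $\Lambda_2\ge\Lambda_1$ depending only on $M$ such that the following holds whenever $s_0+J\le\delta m$.*

*(a) If $F$ is not $\Lambda_1$-reducible, then $D\le h+O(J)$.*

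*(b) If $F$ is not $\Lambda_2$-reducible, then $D=O(MJ)$.*

*Proof:* We describe sequences of slides. Whenever a join becomes possible on the way, reducibility is established and we stop.

Call a switch *anchored* if it is marked, or if it is off and its socket has a link in $F$. The set $S$ of anchored switches has $|S|\le J+s_0\le\delta m$. Call a switch *loose* if it is neither anchored nor on.

*Step 1: completing a switch.* Suppose the spoke $xz$ at $x\in C_v$ is missing. Then $z$ carries a hole. Unless $xz$ can be added by a join, it can be added by a slide that deletes an edge of $C_v$ at $x$. (If $x$ and $z$ lie on one path, delete the edge leading towards $z$.) Thus $v$ can be made complete, and then $F\cap C_v$ is a matching.

Of the edges of $C_v$ and its spokes, $F$ contains at most 105, with equality only if $v$ is on or off. Our slides preserve this number. So a broken switch yields a matching with at most 34 edges.

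*Step 2: changing the matching.* Let $v$ be complete and unmarked. Every non-port edge of $C_v$ has an end whose spoke leads to a leaf. As all degrees are at most 2, such an edge cannot lie on a cycle. The same holds for $p_{vu}$ if $u$ is complete and $q_{vu}\notin F$, because the cycle would have to use a non-port edge of $C_u$. We call the edges of these two kinds *safe*.

Let $Q=F\cap C_v$ have at most 34 edges, and let $Q'$ be a matching of safe edges of $C_v$ with $|Q'|\ge|Q|$. The components of $Q\triangle Q'$ are alternating paths. If one of them has more edges of $Q'$ than of $Q$, sliding along it ends in a join. This is always the case if $|Q'|>|Q|$. Otherwise all components are balanced, and slides turn $Q$ into $Q'$.

*Step 3: opening a loose switch.* The matching $\{e_2,e_4,\dots,e_{32}\}\cup\{e_{35},e_{37},\dots,e_{69}\}$ has 34 edges and contains no port. To *open* a switch is to make it complete with this matching. By Steps 1 and 2, an unmarked broken switch can be opened.

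We also use *rotations*: if $F$ contains five edges of a hexagon and no edge leaving it, then slides move the gap to any other edge of the hexagon.

Let $v$ be loose and off. No edge of $F$ leaves the hexagon through $r_v$. Either a join is possible on this hexagon, or a rotation moves its only gap to $r_v$, after which $v$ is broken. So every loose switch can be opened without affecting any other switch.

*Step 4: most switches are on.* Suppose a loose switch $u$ has no neighbour in $S$. Open $u$ and its loose neighbours. All 35 odd edges of $C_u$ are now safe, and Step 2 gives a join.

Next suppose that an unmarked $v\in S$ has two neighbours $u,u'\notin S$, each having $v$ as its only neighbour in $S$. Since $v$ is off, $u$ and $u'$ are loose. Open $u$ and its loose neighbours. By Step 2, give $C_u$ all its odd edges except $p_{uv}$. Rotate the hexagon through $p_{uv}$ so that its gap is $q_{uv}$. Now $v$ is broken and no longer anchored, and the previous paragraph applies to $u'$.

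Both situations need only an absolutely bounded number of slides, so we may assume that neither occurs. By (2), at least $2|\partial S|-8|S|\ge2|S|$ vertices of $\partial S$ have exactly one neighbour in $S$. Therefore $2|S|\le(|S|-J)+8J$, that is, $|S|\le7J$. All loose switches lie in $\partial S$. Hence at most $63J$ switches are not on.

*Step 5: sockets.* Let $v$ be on with a defective socket $\sigma\sigma'$. Since $r_v\notin F$, the paths of $F$ through the ends of $r_v$ lead to leaves. If the spoke at $\sigma$ is missing, it can be added by a join or by a slide that deletes $\sigma\sigma'$, and likewise for $\sigma'$. So we may assume that both spokes are present and that one end, say $\sigma$, carries a hole.

The path of $\sigma$ contains neither $\sigma'$ nor the neighbour $\alpha\in A_1$ of $\sigma$. Unless a join is possible, we have two options:

- add $\sigma\sigma'$ and delete the link at $\sigma'$, which moves the hole to $A_1$;
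- add $\sigma\alpha$ and delete a dense edge at $\alpha$, which moves the hole to $B_1$. Such an edge exists because $\alpha$ has only one other link.

With three such sockets we can place two holes in $A_1$ and one in $B_1$. A path carries only two holes, so a join is then possible. Hence we may assume that at most two switches that are on have defective sockets. Together with Step 4, this proves (a).

*Step 6: the ladder.* Let $\{X,Y\}=\{A_i,B_i\}$ and $h(X)\ge3$. If $h(Y)>0$, a join is possible. Otherwise, by (3), $F$ has at least $h(X)$ links at $Y$. For any such link $yz$ with $y\in Y$, some hole of $X$ is not on the path of $y$, and a slide moves this hole to $z$. Thus out of any $k$ holes in $X$, we can pass $k-2$ across the links at $Y$.

If some $A_i$ has at least $2M+3$ holes, we bring three of them to the clique $A_{M+1}$, where a join is possible.

If some $B_i$ has more than $126J+2M+4$ holes, we take $2M+4$ of them and bring at least four to $B_1$. If no join becomes possible, then $h(A_j)=0$ for all $j\le i$, and (3) gives $s_0>126J+4$. By Steps 4 and 5, some switch that is on has a socket that is not defective and has a link in $F$. This socket then has both its links. Two slides from $B_1$ delete them, and the socket edge can be added by a join.

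Either case takes $O(M^2)$ slides. If neither occurs, then $h=O(MJ)$, and (b) follows from (a). $\square$

**The speed of descent.** The next two lemmas hold for an arbitrary initial tour and arbitrary temperatures.

**Lemma 7** *Let $n^{0.9}\le h_0\le n$, $p=(h_0/(40Mn))^4$ and $N=2\lceil54n/p\rceil$. With probability at least $1-2e^{-n}$, within $N$ steps the process visits a tour with $h<h_0$ or makes more than $n$ uphill moves.*

*Proof:* Suppose $h\ge h_0$ and put $r=\lfloor h_0/(16M+8)\rfloor$. For a suitable orientation, some class $X$ contains cities $x_1,\dots,x_{4r}$, in this cyclic order, whose outgoing edges are long. Consider the $r^2$ moves on $x_ix_i^+,x_jx_j^+$ with $i\le r$ and $2r<j\le3r$. None is uphill. After any of them, $X$ has $r$ cities with a long outgoing edge and $r$ cities with a long incoming edge.

If $X\ne A_{M+1}$, let $Y$ be the class joined to $X$ by dense edges. The tour has equally many ends of non-dense edges in $X$ and in $Y$. So, after reversing the orientation if necessary, $r$ cities $y\in Y$ have a non-dense edge $yy^+$. Combining such an edge with a long edge $xx^+$, $x\in X$, gives $r^2$ moves that are not uphill and increase the number of dense edges. If $X=A_{M+1}$, we get $\binom r2$ such moves within $X$. In both cases, the second of two steps increases the number of dense edges with probability at least $r^2\binom r2/n^4\ge p$.

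The number of dense edges can decrease, by at most 2, only in a move that is uphill or inserts a non-dense short edge. There are at most $3n/2$ such edges, and each is inserted by at most two moves. So a step inserts one with probability at most $4/n$. Since $N\le n^2$, more than $12n$ steps do so with probability at most $e^{-n}$.

If there are at most $12n$ such steps and at most $n$ uphill moves, then at most $27n$ steps increase the number of dense edges. By Chernoff's bound for the $N/2$ pairs of steps, the probability that this happens while $h\ge h_0$ throughout is at most $e^{-n}$. $\square$

**Lemma 8** *There are an absolute integer constant $a\ge1$, not depending on $R$ or $M$, and integers $a'\ge a$ and $C$ depending only on $M$, with the following property. Let*

$$(N_0,\theta_0)=(Cn,\,127m),\qquad(N_1,\theta_1)=(n^a,\,n^{0.9}+Cg),\qquad(N_2,\theta_2)=(n^{a'},\,Cg).$$

*For each $j$, with probability at least $1-2e^{-n}$, within $N_j$ steps the process visits $\mathcal B$, visits a tour with $\xi\le\theta_j$, or makes more than $n$ uphill moves.*

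*Proof:* A tour with $h<m$ has at most $127m$ long edges. So the case $j=0$ is Lemma 7 with $h_0=m$.

For $j=1,2$, divide time into rounds of $n^2+2\Lambda_j+2$ steps. Call a round *successful* if the length changes during it, or if it visits $\mathcal B$ or $\{\xi\le\theta_j\}$. By Lemma 7, with probability at least $1/2$ the first $n^2$ steps contain an uphill move or a tour with $h<n^{0.9}$.

Suppose the first such tour is outside $\mathcal B$ and has $\xi>\theta_j$. Then $s_0+J\le\delta m$ by Lemma 4(b). As $J=O(Mg)$, Lemma 6 shows for large $C$ that $F$ is $\Lambda_j$-reducible. The moves of Lemma 5 are then made next with probability at least $n^{-4\Lambda_j-4}$.

Thus every round succeeds with conditional probability at least $n^{-4\Lambda_j-4}/2$. Among $n^{4\Lambda_j+6}$ rounds, more than $4n$ succeed with probability at least $1-e^{-n}$. But with at most $n$ uphill moves, the length changes at most $4n$ times. So we can take $a=4\Lambda_1+9$ and $a'=4\Lambda_2+9$. $\square$

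*Proof of Theorem 1:* We fix

$$R=300a,\qquad w=(R-1)m\ln n,\qquad b^*=\frac{m\ln n}{Cg}.$$

We take $\kappa$ so small that

$$Cg\le\frac{\delta m}{200},\qquad b^*\ge2\ln(4N_2),\qquad\frac{b^*\delta m}{8}\ge\frac{3\kappa n^2\ln n}{g},\qquad\kappa n\le\frac m2 .$$

Lemma 2 and Lemma 4(c),(e) give, for every $t$,

$$P(X_t\in\mathcal B,\ W_t\le w)\le e^{4n}n^{-m}, \tag{4}$$

$$P(X_t\in\Omega_g,\ W_t\le w)\le e^{4n}n^{(R+128)m-n}\le n^{-(1-\epsilon/2)n}. \tag{5}$$

*Small work keeps the excess small.* Let $\bar b$ be a large constant depending on $M$. Let $\theta(b)$ be the smallest applicable value in the list

$$n;\qquad129m\ \text{ if }b\ge\bar b;\qquad\theta_j+4m/b\ \text{ if }b\ge2\ln(4N_j)\quad(j=1,2).$$

The function $\theta$ is non-increasing. We claim that the events $\mathcal E_t=\{\xi(X_t)>\theta(b_t),\ W_t\le w\}$ satisfy

$$P(\mathcal E_t)\le2e^{-m}. \tag{6}$$

This is trivial if $\theta(b_t)=n$. Otherwise let $j$ be the index of the entry attaining the minimum, with $j=0$ for the entry $129m$. Then $z_t\ge\max\{2,2N_j/n\}$. Since $z$ grows by at most $1/n$ per step, we have $t\ge N_j$, and $z_s\ge z_t/2$ during the last $N_j$ steps. So the probability of at least $u$ uphill moves in these steps is at most

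$$\binom{N_j}{u}\left(\frac4{z_t^2}\right)^u .$$

For $j=0$ take $u=m$. The bound is then at most $e^{-m}$ if $\bar b$ is large. For $j=1,2$ take $u=\lceil2m/b_t\rceil$. As $z_t\ge4N_j$, the bound is at most $z_t^{-u}\le e^{-m}$.

By (4) and the monotonicity of the work, the probability that $W_t\le w$ and $\mathcal B$ is visited in these steps is at most $(N_j+1)e^{4n}n^{-m}$. Outside these events and the exceptional event of Lemma 8, $W_t\le w$ implies

$$\xi(X_t)\le\theta_j+2(u-1)\le\theta(b_t).$$

This proves (6).

*Small excess keeps the work small.* Let $t^*\le\infty$ be the first time with $b_t\ge b^*$. This time is deterministic. The increments of $b_t$ are at most $2/n$, and $\theta\le n$ is non-increasing. Hence

$$\begin{aligned}\sum_{1\le t\le t^*}(b_t-b_{t-1})\theta(b_{t-1})&\le2+\int_0^{b^*+1}\theta(b)\,db\\&\le2+n\bar b+258m\ln(4N_1)+2n^{0.9}\ln(4N_2)\\&\qquad+Cg(b^*+1)+4m\ln(b^*+1)\\&\le(258a+7)\,m\ln n\ \le\ w-1 .\end{aligned}$$

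Suppose the work exceeds $w$ at some time up to $t^*$. Considering the first such time, we see that

$$n\sum_{1\le t\le t^*}(b_t-b_{t-1})\mathbf 1_{\mathcal E_{t-1}}\ge1 .$$

Markov's inequality and (6) now give

$$P(W_t>w\text{ for some }t\le t^*)\le2n(b^*+1)e^{-m}. \tag{7}$$

This bound does not depend on the size of $t^*$.

*After $t^*$ the process is frozen.* Let $t^*<\infty$. We have $\theta(b^*)\le2Cg\le\delta m/100$. By (4), (6) and (7), except with probability $n^3e^{-m}$,

$$X_{t^*}\text{ is trapped and }\xi(X_{t^*})\le2Cg. \tag{8}$$

Put $N=\exp(\kappa n^2\ln n/g)$, so that $N\ge n^n$. By Lemmas 3 and 4(d), a process that is trapped at time $t^*$ reaches $\Omega_g$ within $N$ further steps with probability at most

$$N|\Omega|e^{-b^*\delta m/8}\le1/N .$$

This covers the times $t>t^*$ in both (i) and (ii). For $t\le t^*$ we use (7) together with (5). We apply (5) at a single time for (i), and sum it over $t\le(n!)^{1-\epsilon}$ for (ii). In both cases the total probability is at most $e^{-m/2}\le e^{-\kappa n}$. $\square$

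Tours have length at most $2n$. So for $g=\lfloor\kappa n\rfloor$, part (ii) applies to all tours within a factor $1+\kappa/3$ of the optimum.

For the upper bounds we need a standard estimate. The 2-opt graph is vertex-transitive and has diameter at most $n$, so $P_0$ has polynomial relaxation time [11, Chapter 13]. The values of $\pi_\beta$ differ by a factor of at most $e^{\beta n}$. Comparing variances and Dirichlet forms therefore gives

$$\tau(\beta)\le n^{O(1)}e^{\beta n} \tag{9}$$

for the relaxation time of $P_\beta$. This is essentially the conductance comparison of [16].

**Corollary 9** *Let $t(n,g,\eta)$ be the maximum, over all $n$-city instances with distances 1 and 2, of the least $t$ for which some cooling schedule achieves $P(X_t\in\Omega_g)\ge1-\eta$. There is $\kappa>0$ such that for large $n$, uniformly in the integer $1\le g\le\kappa n$ and in $0<\eta\le1/2$,*

$$t(n,g,\eta)=(|\Omega|/\eta)^{\Theta(n/g)} .$$

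*Proof:* For the upper bound, keep $\beta=\ln(2|\Omega|/\eta)/g$ constant. Then $\pi_\beta(\Omega_g)\ge1-\eta/2$. By (9), the distribution is within $\eta/2$ of $\pi_\beta$ after $(|\Omega|/\eta)^{O(n/g)}$ steps.

For the lower bound, take the instance of Theorem 1 with $\epsilon=1/2$. If $\eta\ge|\Omega|^{-3}$, the claim is part (i).

Now let $\eta<|\Omega|^{-3}$. By (8), applied to any schedule with $\beta_t\to\infty$, there is a trapped tour $x$ with $\xi(x)\le2Cg$. Consider an arbitrary schedule and put $\beta_0=0$. Monotonicity and stationarity give, by induction,

$$P(X_s=y)\ge e^{-\beta_s\xi(y)}/|\Omega|\qquad\text{for all }s,y .$$

Define $\beta$ by $e^{-2Cg\beta}=4\eta|\Omega|$, so that $\beta\ge\ln(1/\eta)/(4Cg)$. Let $s\le t$ be the last time with $\beta_s\le\beta$. Then $P(X_s=x)\ge4\eta$, and Lemmas 3 and 4(d) yield

$$P(X_t\notin\Omega_g)\ge4\eta\left(1-t|\Omega|e^{-\beta\delta m/8}\right).$$

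If the left side is at most $\eta$, then $2t|\Omega|\ge\eta^{-\delta m/(32Cg)}$. Since $\delta m/(32Cg)\ge6$ and $2|\Omega|\le1/\eta$, the claim follows. $\square$

By Theorem 1(ii), no fixed power of $|\Omega|$ can be saved over enumeration in the worst case. An exponential factor can always be saved.

**Proposition 10** *Let $n$ be large. For every instance with distances 1 and 2 and every initial tour, the process at constant temperature $T=80$ visits an optimal tour after an expected number of at most $32n\,e^{-n/800}|\Omega|$ steps.*

*Proof:* Put $\beta=1/80$ and $\pi=\pi_\beta$. We first find $Y\subseteq\Omega_1$ with $|Y|\le2^n$ and $\pi(Y)\ge e^{n/800}/|\Omega|$.

Let $H$ be optimal and let $\bar c$ be the average length of a tour. Among the $n(n-3)/2$ moves at $H$, each edge of $H$ is deleted $n-3$ times and each other edge is inserted twice. So their length changes add up to $(n-1)(\bar c-c(H))$, an identity of GROVER [5].

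Suppose that at least half of these moves are uphill. Then $\bar c-c(H)\ge n/5$. Exposing the cities of a uniformly random tour one by one gives a martingale for its length with increments bounded by 4. By the Azuma–Hoeffding estimate,

$$\frac1{|\Omega|}\sum_xe^{-\beta\xi(x)}\le e^{-\beta n/5+8\beta^2n}=e^{-n/800},$$

and we take $Y=\{H\}$.

Otherwise at least $n(n-3)/4$ moves preserve the length. Number the edges of $H$ consecutively. At least $(n-3)/8$ of these moves act on pairs of edges with the same sum of indices. Such pairs are nested, so any subset of the moves can be performed, and different subsets give different optimal tours. Every optimal tour has $\pi$-probability at least $1/|\Omega|$, so these tours form a suitable $Y$.

Next we bound the number of returns to $Y$. Fix $y\in Y$, let $k$ be the number of edges that the current tour shares with $y$, and put $V=n^{k/4}$. A step increases $k$, by at most 2, with probability at most $2/(n-1)$. If $k\ge n/2$, at least $n(n-3)/4-2n$ moves decrease $k$, and their total probability is at least $1/5$. Hence $E[V_{t+1}\mid X_t]\le0.9V_t+n^{n/8+1}$, and from every initial tour

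$$P(X_t=y)\le0.9^t+10\,n^{1-n/8}.$$

It follows that the expected number of visits to $Y$ in $N=\lceil e^n\rceil$ steps is at most

$$\sum_{t\ge0}\min\{1,2^n0.9^t\}+o(1)\le8n .$$

Started from $\pi$, the process makes $N\pi(Y)$ visits in expectation, so it hits $Y$ with probability at least $N\pi(Y)/(8n)$. By (9), its distribution after $N$ steps from any tour is at least $\pi/2$ pointwise. So every period of $2N$ steps hits $Y$ with probability at least $N\pi(Y)/(16n)$, and the expected hitting time is at most $32n/\pi(Y)$. $\square$

## 3 Concluding remarks

The size of the bound (1) is a property of the algorithm. Neither a finer analysis nor a schedule designed for the instance can lower its exponent by more than a constant factor. Remembering the best tour helps greatly, but in the worst case it still leaves $(n!)^{1-o(1)}$ steps. Since the success probability in Theorem 1 is exponentially small, the same holds for up to $e^{\kappa n/2}$ independent runs.

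Our lower bounds concern non-increasing temperatures fixed in advance. Some restriction of this kind is necessary for Theorem 1(i). A rule that observes the process and knows the optimal length can run Proposition 10 and freeze at the first optimal tour. We do not know whether Theorem 1(ii) extends to such adaptive rules or to unlimited reheating. It also remains open how large the saving over enumeration is within the range from $e^{\Omega(n)}$ to $(n!)^{o(1)}$.
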